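# Inapproximability of Multidimensional Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Multidimensional scaling places data in a low-dimensional space by minimizing a stress function. We show that for every fixed $k\ge3$, the minimum Kamada–Kawai stress in $\mathbb R^k$ is NP-hard to approximate within a factor of $n^{1/10}$, even when the input is a set of $n$ points in $\mathbb R^{k+1}$. Earlier hardness results excluded only a fully polynomial approximation scheme. For Sammon's stress on such inputs, we rule out every constant factor under the Unique Games Conjecture. Finally, for dissimilarities that need not form a metric, we show that a small constant additive error in the normalized Kamada–Kawai stress is NP-hard to achieve already in the plane.

## 1 Introduction

Multidimensional scaling (MDS) is one of the oldest methods for nonlinear dimension reduction. Given dissimilarities $d_{ij}>0$ between $n$ objects, it looks for points $x_1,\dots,x_n\in\mathbb R^k$ whose distances reproduce them. It was developed in psychometrics (Torgerson, 1952; Kruskal, 1964) and is now a standard tool in data visualization and graph drawing. The quality of a layout $x$ is measured by its *stress*

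$$S_\alpha(x)=\sum_{i<j}\frac{(|x_i-x_j|-d_{ij})^2}{d_{ij}^{\alpha}}.$$

The choice $\alpha=0$ gives the raw stress, and $\alpha=1$ gives the objective of Sammon (1969), up to normalization. The choice $\alpha=2$ gives the objective of Kamada & Kawai (1989), which is the sum of squared relative errors.

In practice, stress is minimized by local search, and guarantees for global optimization are recent. Demaine et al. (2021) gave a PTAS for the Kamada–Kawai objective on graphs of bounded diameter. Its running time is exponential in the *aspect ratio* $\Delta=\max d_{ij}/\min d_{ij}$. Bakshi et al. (2025) observed that inputs with good low-dimensional layouts have large aspect ratio, and asked for an approximation algorithm that is efficient on such inputs. They obtained a quasi-polynomial dependence on $\Delta$, with a guarantee that involves a fractional power of the optimum and an additive error.

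These works leave the approximation ratio of the problem open. To our knowledge, no purely multiplicative guarantee is known for general metrics, and no earlier result excludes a PTAS. The question matters most when the data is nearly low-dimensional, because an additive error then exceeds the optimum.

In this work, we answer it in the negative for every target dimension $k\ge3$.

### 1.1 Our results and techniques

We call an instance *Euclidean in $\mathbb R^q$* if its dissimilarities are the distances between $n$ given points of $\mathbb R^q$. Our main result shows that it is hard to remove even one dimension.

**Theorem 1.** *Fix $k\ge3$. It is NP-hard to approximate the minimum Kamada–Kawai stress in $\mathbb R^k$ within a factor of $n^{1/10}$. This holds for Euclidean instances in $\mathbb R^{k+1}$ with polynomially bounded integer coordinates. For every fixed rational $\alpha>1$, the same holds for $S_\alpha$ with factor $n^{c(\alpha)}$, where $c(\alpha)>0$.*

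The exponent does not decay with $k$. Stress is often viewed as a more tractable objective than worst-case distortion, which is hard to approximate within $n^{\Omega(1/k)}$ (Matoušek & Sidiropoulos, 2010). However, distortion can be approximated within $\tilde O(n^{2/k})$ (Matoušek, 1990). For $k>20$, stress therefore has the worse approximation ratio of the two.

Our second result covers all remaining positive exponents, including Sammon's.

**Theorem 2.** *Fix $k\ge3$ and a rational $\alpha\in(0,1]$. A polynomial-time $\rho$-approximation for $S_\alpha$ in $\mathbb R^k$, on Euclidean instances in $\mathbb R^{k+1}$, gives an $O(\rho)$-approximation to the value of MinUnCut. In particular, every constant factor is NP-hard under the Unique Games Conjecture.*

The algorithms of Demaine et al. and Bakshi et al. do not need the triangle inequality. One could hope to combine the additive guarantee of the first with the running time of the second. Our third result shows that this is impossible in that generality, unless NP has randomized quasi-polynomial time algorithms.

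**Theorem 3.** *For every fixed $k\ge2$, there is $\epsilon>0$ such that approximating the minimum Kamada–Kawai stress in $\mathbb R^k$ within additive error $\epsilon n^2$ is NP-hard for general dissimilarities with $\Delta\le n^{O(1)}$.*

The obvious starting point for Theorem 1 is the result of Saxe (1979) that realizing a graph with prescribed edge lengths on the line is NP-hard. That problem ignores non-adjacent pairs, while stress charges for every pair. A reduction has to prescribe all distances without knowing the solution, and the resulting errors can easily outweigh the gap. They cannot be avoided altogether, since instances of zero stress are recognized by linear algebra.

We make these errors negligible. A few distant, heavy clusters fix the first $k-1$ coordinates of every point and leave the last one, its *height*, almost free. Bounded changes of height alter a distance $b$ by only $O(1/b)$, so the pair contributes $O(b^{-2-\alpha})$. Two chains of $L$ points at distance $L$ therefore interact at total cost $O(L^{-\alpha})$, whatever information they carry.

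Corrupting that information is more expensive. Shifting the height by a constant between the two ends of a chain costs $\Omega(1/L)$, and reversing the chain's orientation partway costs $\Omega(1)$. Hence chains transmit numbers when $\alpha>1$ and signs when $\alpha>0$. The first fact lets us encode planar 3-coloring, and the second lets us encode MinUnCut.

Heavy clusters were used as anchors by Cayton & Dasgupta (2006) and Demaine et al. (2021). Encoding choices by folding bars on a line goes back to Saxe (1979). Edmonds (2008) proved a related hardness result, also starting in dimension three, for isometric embedding into $\ell_\infty^3$.

Our Euclidean constructions need two fixed coordinates and one free coordinate. They do not cover metric inputs with $k\le2$, or the raw stress. We also do not know whether Sammon's stress is hard to approximate within a polynomial factor.

## 2 Preliminaries

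Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\alpha$ and $k$. Inputs to our reductions are assumed to be larger than a suitable constant. We identify $\mathbb R^q$ with the first $q$ coordinates of any larger Euclidean space.

### 2.1 Multidimensional scaling

We write $\mathrm{OPT}$ for the minimum of $S_\alpha$ over layouts in $\mathbb R^k$. The *residual* of a pair is $r_{ij}=|x_i-x_j|-d_{ij}$. For $\alpha=2$, the *normalized stress* is $S_2/n^2$, and we let $\mathrm{opt}=\mathrm{OPT}/n^2$. The following results describe what is known for fixed $k$.

**Proposition 4** (Demaine et al. (2021))**.** *Normalized stress $\mathrm{opt}+\epsilon$ can be achieved in time $n^2\,2^{\mathrm{poly}(\Delta/\epsilon)}$. For $k=1$, computing $\mathrm{OPT}$ within some inverse polynomial additive error is NP-hard.*

**Proposition 5** (Bakshi et al. (2025))**.** *Normalized stress $\tilde O(\log\Delta)\,\mathrm{opt}^{\Omega(1)}+\epsilon$ can be achieved in time $n^{O(1)}\,2^{\mathrm{poly}(\log(\Delta)/\epsilon)}$.*

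For large $k$, semidefinite programming followed by a random projection achieves $\mathrm{opt}+O(1/k)$ (Bartal et al., 2019). For the raw stress, Anderson et al. (2026) give an additive approximation scheme.

### 2.2 Coloring and cuts

For a multigraph $H$, let $\mathrm{unc}(H)$ be the minimum, over signs $s\in\{\pm1\}^{V(H)}$, of the number of edges $uv$ with $s_u=s_v$. MinUnCut is the problem of computing this value.

**Proposition 6** (Garey et al. (1976))**.** *Deciding whether a connected planar graph of maximum degree at most 4 is 3-colorable is NP-complete.*

**Proposition 7** (Valiant (1981); Tamassia & Tollis (1989))**.** *A planar graph of maximum degree at most 4 can be drawn, in polynomial time, in an integer grid of polynomial size. Vertices are distinct grid points, and edges are grid paths that meet only at common endpoints.*

**Proposition 8** (Khot et al. (2007))**.** *Under the Unique Games Conjecture, MinUnCut is NP-hard to approximate within any constant factor.*

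A proof of the conjecture has been announced in a recent preprint (OpenAI, 2026). We do not rely on it.

**Proposition 9** (Alimonti & Kann (2000))**.** *There is $\gamma>0$ such that approximating $\mathrm{unc}(H)$ within additive error $\gamma|V(H)|$ is NP-hard on cubic graphs.*

## 3 From layouts to heights

We develop three tools that are shared by the two Euclidean reductions.

### 3.1 Masses

A *weighted instance* consists of *sites* $y_i\in\mathbb R^{k+1}$ with positive integer *masses* $\mu_i$. Its stress is $\sum_{i<j}\mu_i\mu_jr_{ij}^2/d_{ij}^\alpha$, where $d_{ij}=|y_i-y_j|$. We denote the minimum by $\mathrm{OPT}_w$.

**Lemma 10.** *Consider a weighted instance of sufficiently large total mass $n$, with all $d_{ij}\ge1$. Round each $y_i$ to a point $\hat y_i\in n^{-3}\mathbb Z^{k+1}$ at distance $O(n^{-3})$, and replace it by the copies $\hat y_i+hn^{-3}e_1$ for $h=0,\dots,\mu_i-1$. The resulting $n$-point instance satisfies*

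$$\mathrm{OPT}=O(\mathrm{OPT}_w+n^{-2})\qquad\text{and}\qquad \mathrm{OPT}_w=O(\mathrm{OPT}+n^{-2}).$$

*Proof.* The distance between copies of distinct sites $i,j$ is $d_{ij}\pm O(n^{-2})$. In particular, its $\alpha$-th power is $\Theta(d_{ij}^\alpha)$.

Given a weighted layout $x$, place the $h$-th copy of site $i$ at $x_i+hn^{-3}e_1$. Pairs of copies of one site have residual zero. Every other residual differs from the corresponding $r_{ij}$ by $O(n^{-2})$. Summing over at most $n^2$ pairs gives the first bound.

Conversely, given a layout of the copies, represent each site by an independent uniformly random copy. The expected weighted stress equals the stress of the pairs of copies of distinct sites, computed with the original values $d_{ij}$. The same comparison gives the second bound. ∎

Multiplying all coordinates by $n^3$ makes them integers and does not affect approximation ratios.

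### 3.2 Anchors

We use the following standard stability property of trilateration.

**Lemma 11.** *Fix affinely independent points $a_0,\dots,a_q\in\mathbb R^q$, where $q\le k$, and let $P$ be the projection onto $\mathbb R^q$. There is a constant $C$ such that the following holds for all $\eta\in[0,1]$. Suppose that the pairwise distances of $a'_0,\dots,a'_q\in\mathbb R^k$ are within $\eta$ of those of $a_0,\dots,a_q$. Then, after an isometry of $\mathbb R^k$:*

1. *$|a'_s-a_s|\le C\eta$ for all $s$.*
2. *If $x\in\mathbb R^k$ and $y\in\mathbb R^{k+1}$ satisfy $|y|\le1$ and $\big||x-a'_s|-|y-a_s|\big|\le\eta$ for all $s$, then $|Px-Py|\le C\eta$.*

*Proof.* The Gram matrix of the vectors $a'_s-a'_0$ is a linear function of the squared distances. It is therefore within $O(\eta)$ of the Gram matrix of the vectors $a_s-a_0$, which is positive definite. The Cholesky factor is smooth near a positive definite matrix, and tuples with equal Gram matrices differ by an orthogonal map. This proves the first statement for $\eta$ below a constant. For larger $\eta$, translate $a'_0$ to $a_0$ and increase $C$.

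In the second statement, $|x-a_s|$ and $|y-a_s|$ are bounded and differ by $O(\eta)$. Their squares then also differ by $O(\eta)$. Subtracting the relation for $s=0$ gives $|\langle Px-Py,a_s-a_0\rangle|=O(\eta)$. The vectors $a_s-a_0$ form a basis of $\mathbb R^q$, so the statement follows. ∎

**Definition 12** (Flat instance)**.** A weighted instance is *flat* if $y_i=(p_i,w_i)$, where the *base points* $p_i\in\mathbb Z^2\subseteq\mathbb R^{k-1}$ are distinct and the *lifts* $w_i\in\mathbb R^2$ satisfy $|w_i|\le10$. We write

$$b_{ij}=|p_i-p_j|,\qquad \ell_{ij}=|w_i-w_j|,\qquad n_0=\sum_i\mu_i.$$

The *energy* of real heights $z_i$ is

$$E(z)=\sum_{i<j}\mu_i\mu_j\frac{\big((z_i-z_j)^2-\ell_{ij}^2\big)^2}{b_{ij}^{2+\alpha}}.$$

In a flat instance, $1\le b_{ij}\le d_{ij}\le21b_{ij}$.

Let $a_0,\dots,a_{k-1}$ be the vertices of a regular simplex on the sphere of radius 2 around the origin of $\mathbb R^{k-1}$. Take $K\ge1$ and $\Lambda\ge2^\alpha+\max_i|y_i|$. To *anchor* a flat instance with parameters $(K,\Lambda)$, we add the sites $(\Lambda a_s,0)$, each of mass $\lceil K\Lambda^\alpha\rceil$.

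**Lemma 13.** *The anchored instance has the following properties.*

1. *For any heights with $|z_i|\le10$, we have $\mathrm{OPT}_w=O(E(z)+Kn_0/\Lambda^2)$.*
2. *For any layout of stress at most $\tau\le K$, there are heights $z_i$ such that every pair of original sites with $\ell_{ij}\ge1/2$ satisfies*

$$\min\Big\{1,\ \big||z_i-z_j|-\ell_{ij}\big|\Big\}=O\Big(b_{ij}\big(|r_{ij}|+\sqrt{\tau/K}\big)\Big).\tag{1}$$

*Proof.* Every input distance involving an anchor lies in $[\Lambda,4\Lambda]$.

For the first statement, keep the anchors in place and set $x_i=(p_i,z_i)$. Every residual satisfies $|r_{ij}|\le\big||x_i-x_j|^2-d_{ij}^2\big|/d_{ij}$. Hence the pairs of original sites contribute at most $E(z)$. An anchor and an original site have residual $O(1/\Lambda)$. These pairs contribute $O(K\Lambda^\alpha n_0\Lambda^{-2-\alpha})$ in total.

For the second statement, every pair involving an anchor has squared residual at most

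$$\frac{\tau(4\Lambda)^\alpha}{K\Lambda^\alpha}=\frac{4^\alpha\tau}{K}.$$

Scale by $1/\Lambda$ and apply Lemma 11 with $q=k-1$ and $\eta=2^\alpha\sqrt{\tau/K}/\Lambda\le1$. After an isometry, $|Px_i-p_i|=O(\sqrt{\tau/K})$ for all $i$.

Let $z_i$ be the last coordinate of $x_i$. Fix a pair and put $f(h)=\sqrt{b_{ij}^2+h^2}$. Then

$$\big|f(|z_i-z_j|)-f(\ell_{ij})\big|\le|r_{ij}|+O(\sqrt{\tau/K}).$$

For $h\ge0$ with $|h-\ell_{ij}|\le1$, the bounds $1/2\le\ell_{ij}\le20$ give

$$|f(h)-f(\ell_{ij})|=\frac{|h-\ell_{ij}|\,(h+\ell_{ij})}{f(h)+f(\ell_{ij})}=\Omega\Big(\frac{|h-\ell_{ij}|}{b_{ij}}\Big).$$

Since $f$ is increasing, the difference is $\Omega(1/b_{ij})$ for all other $h\ge0$. This proves (1). ∎

### 3.3 Chains

A *chain* is a sequence of sites $0,\dots,T$ with integer *labels* $c_0,\dots,c_T$, any three consecutive of which are distinct. Its *links* are the pairs whose indices differ by one or two. Given heights $z$, the *defect* of a link is

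$$\xi_{ij}=\big||z_i-z_j|-|c_i-c_j|\big|.$$

The chain is *intact* if all its defects are smaller than $1/2$.

**Lemma 14.** *An intact chain has an orientation $\sigma\in\{\pm1\}$ such that, for every $i<T$, the ratio $(z_{i+1}-z_i)/(c_{i+1}-c_i)$ has sign $\sigma$. Moreover,*

$$|z_T-z_0-\sigma(c_T-c_0)|\le\sum_{i<T}\xi_{i,i+1}.$$

*Proof.* The $i$-th ratio is nonzero. If $\sigma_i$ is its sign, then

$$|z_{i+1}-z_i-\sigma_i(c_{i+1}-c_i)|=\xi_{i,i+1}.$$

Suppose that $\sigma_i\ne\sigma_{i+1}$, and put $a=c_{i+1}-c_i$ and $a'=c_{i+2}-c_{i+1}$. Then $|z_{i+2}-z_i|$ is within 1 of $|a-a'|$. Since the chain is intact, it is also within $1/2$ of $|a+a'|$. These two numbers differ by $2\min\{|a|,|a'|\}\ge2$, a contradiction. Thus all signs agree, and the inequality follows by summation. ∎

## 4 Lower bounds for Euclidean inputs

Both reductions in this section have the same outline:

1. Encode the input graph by chains in a flat instance.
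2. Add anchors, and analyze the result using Lemmas 13 and 14.
3. Replace masses by copies using Lemma 10.

### 4.1 Polynomial lower bound for Kamada–Kawai stress

Let $\alpha>1$, and let $G$ be a connected planar graph of maximum degree at most 4. Replace each edge by a path of two *bars*, of lengths 3 and 1. We call the vertices of the resulting graph $G'$ *hinges*. A *realization* of $G'$ assigns points to the hinges so that every bar has its prescribed length.

**Lemma 15.** *The following hold.*

1. *If $G$ is 3-colorable, then $G'$ has a realization in $[-3,3]$.*
2. *If $G'$ has a realization in $\mathbb R$, then $G$ is 3-colorable.*
3. *A realization of $G'$ in the disk of radius 3 in $\mathbb R^2$ always exists and can be found in polynomial time.*

*Proof.* On the line, the possible distances between the ends of a two-bar path are exactly 2 and 4. For the first statement, place the three color classes at $-2$, $0$ and $2$. Every middle hinge is within distance 1 of one of these points.

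For the second statement, translate one vertex of $G$ to zero. By connectivity, every vertex of $G$ is at an even integer. Half of its position, taken modulo 3, gives a proper coloring.

In the plane, a two-bar path can span any distance in $[2,4]$. Color $G$ greedily with five colors, and place the classes at the vertices of a regular pentagon of side 2 centered at the origin. Its diagonals are shorter than 4 and its circumradius is smaller than 2. This proves the third statement. ∎

**Parameters.** Draw $G'$ using Proposition 7, with one hinge at the origin. Let $g$ be the number of unit segments in the drawing. There are at most $g$ bars and $g+1$ hinges. Put $t=g^A$ and

$$L=t^{2+3\alpha},\qquad D=t^{4+\alpha},\qquad N=t^{\alpha^2+2\alpha+2}.$$

Here $A$ is a fixed positive integer for which these three numbers are integers and $A(\alpha-1)(\alpha+2)\ge4$. Since $\alpha>1$, we have $4D\le L\le N$ for large $g$. Comparing exponents gives

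$$NL=D^{1+\alpha},\qquad N^2L^{-2-\alpha}=D^{-\alpha},\qquad D^\alpha/L=t^{(\alpha-1)(\alpha+2)}.\tag{2}$$

**Construction.** Algorithm 1 describes the instance. The chains stop at distance $D$ from the hinges, which keeps the interaction between different chains small. The hinges are heavy enough to hold the chains across this gap.

> **Algorithm 1** Weighted instance for 3-coloring
>
> 1. Scale the drawing by $L$. Let $w$ be the planar realization from Lemma 15.
> 2. At each hinge $u$, put a site of mass $N$ with lift $w_u$.
> 3. For each bar $uv$, of length $\ell\in\{1,3\}$:
>    - Put an *inner site* at every integer point of its path whose distance along the path from both ends is at least $D$.
>    - Give mass $D$ to the first two and the last two inner sites, and mass 1 to the others.
>    - Label the inner sites $4,5,6,4,5,6,\dots$ in order. For this bar, label $u$ by $0$ and $v$ by $\ell$.
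>    - Give an inner site with label $c$ the lift $w_u+(c/\ell)(w_v-w_u)$.
> 4. Anchor the instance with $K=gL$ and $\Lambda=\sqrt{LND^\alpha}$.

All lifts have norm at most 9, and $n_0=O(gN)$. The base points have norm at most $gL$, while $\Lambda\ge L^{3/2}$, so the anchoring parameters are admissible. Each bar, together with its two hinges, is a chain. Any two of its sites satisfy $\ell_{ij}=|c_i-c_j|$.

**Lemma 16.** *If $G$ is 3-colorable, then $\mathrm{OPT}_w=O(g^2D^{-\alpha})$.*

*Proof.* Give the hinges the heights of a realization in $[-3,3]$. Give an inner site of bar $uv$ with label $c$ the height $z_u+(c/\ell)(z_v-z_u)$. All heights lie in $[-9,9]$.

Two sites in a common chain satisfy $|z_i-z_j|=|c_i-c_j|=\ell_{ij}$, so they contribute nothing to $E(z)$. Any other pair contributes $O(\mu_i\mu_jb_{ij}^{-2-\alpha})$. By (2), the pairs with $b_{ij}\ge L$ contribute a total of

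$$O(n_0^2L^{-2-\alpha})=O(g^2D^{-\alpha}).$$

In the scaled grid, disjoint segments are at distance at least $L$. So are a grid vertex and a segment that does not contain it. Hence every remaining pair consists of inner sites on two different segments that meet at a hinge. There are $O(g)$ such pairs of segments.

Fix one of them. Sites at distances $h$ and $h'$ from the hinge satisfy $b_{ij}\ge\max\{h,h'\}\ge D$. For $R\ge D$, the inner sites of one segment within distance $R$ of the hinge have total mass at most $R+4D\le5R$. Grouping pairs by the dyadic range of $\max\{h,h'\}$, their contribution is

$$O\Big(\sum_{j\ge0}\frac{(2^jD)^2}{(2^jD)^{2+\alpha}}\Big)=O(D^{-\alpha}).$$

Thus $E(z)=O(g^2D^{-\alpha})$. We also have $Kn_0/\Lambda^2=O(g^2D^{-\alpha})$, so Lemma 13 completes the proof. ∎

**Lemma 17.** *If $G$ is not 3-colorable, then $\mathrm{OPT}_w=\Omega(1/(gL))$.*

*Proof.* Suppose that a layout has stress at most $\tau=\kappa/(gL)$, where $\kappa>0$ is a small constant. Take the heights from Lemma 13. The sums below range over the links of all chains. No pair is a link of two chains, since each link contains an inner site.

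There are $O(gL)$ links between inner sites, and each has $b_{ij}\le2$. There are $O(g)$ links containing a hinge, and each has $b_{ij}\le D+1$ and $\mu_i\mu_j=ND$. Using (2), we get

$$\sum b_{ij}=O(gL),\qquad \sum\frac{b_{ij}^2d_{ij}^\alpha}{\mu_i\mu_j}=O\Big(gL+g\frac{D^{1+\alpha}}{N}\Big)=O(gL).$$

By the Cauchy–Schwarz inequality,

$$\sum b_{ij}|r_{ij}|\le\Big(\sum\frac{\mu_i\mu_jr_{ij}^2}{d_{ij}^\alpha}\Big)^{1/2}\Big(\sum\frac{b_{ij}^2d_{ij}^\alpha}{\mu_i\mu_j}\Big)^{1/2}=O(\sqrt{\tau gL}).$$

Summing (1) and using $K=gL$, we obtain

$$\sum\min\{1,\xi_{ij}\}=O(\sqrt{\tau gL})=O(\sqrt\kappa).$$

Choose $\kappa$ so that this sum is smaller than $1/2$. Then all chains are intact, and their defects add up to less than $1/2$.

By Lemma 14, each bar $uv$ of length $\ell$ has a signed length $\pm\ell$ that approximates $z_v-z_u$. The errors of these approximations add up to less than $1/2$. Around any cycle of $G'$, the height differences sum to zero. The signed lengths, taken in the direction of traversal, therefore sum to an integer of absolute value below $1/2$, which must be zero.

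It follows that the signed lengths are the differences of a function on the hinges. This function is a realization of $G'$ in $\mathbb R$, so $G$ is 3-colorable by Lemma 15. ∎

*Proof of Theorem 1.* Apply Lemma 10 to the output of Algorithm 1. By (2) and $D\le L$, we have $N\le D^\alpha$, and hence $\Lambda\ge N$. The number of points is therefore $n=\Theta(K\Lambda^\alpha)$. This is polynomial in $g$, with an exponent independent of $k$. The coordinates are polynomially bounded, and the reduction runs in polynomial time.

The additive term in Lemma 10 is negligible, because $n^{-2}\le\Lambda^{-2}\le D^{-\alpha}=o(1/(gL))$. By Lemmas 16 and 17, the optima in the two cases differ by a factor of

$$\Omega\Big(\frac{D^\alpha}{g^3L}\Big)=\Omega\big(g^{A(\alpha-1)(\alpha+2)-3}\big)=\Omega(g).$$

Together with Proposition 6, this proves hardness for a factor $n^{c(\alpha)}$.

For $\alpha=2$, take $A=20$. Then $L=g^{160}$, $D=g^{120}$, $N=g^{200}$ and $\Lambda=g^{300}$, so $n=\Theta(g^{761})$. The optimum is $O(g^{-238})$ if $G$ is 3-colorable and $\Omega(g^{-161})$ otherwise. The ratio is $\Omega(g^{77})$, which exceeds $n^{1/10}$ for large $g$. ∎

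The two normalized optima in this proof are $O(g^{-1760})$ and $\Omega(g^{-1683})$. Hence it is also NP-hard to achieve normalized stress $\mathrm{polylog}(\Delta)\cdot\mathrm{opt}^{0.96}$.

### 4.2 Lower bound for Sammon's stress

Let $0<\alpha\le1$. We now use only the orientations of chains. Since MinUnCut is easy on planar graphs, some chains have to cross. We make horizontal chains dense and light, and vertical chains sparse and heavy. A vertical chain can then step over a horizontal one at negligible cost.

**Construction.** Let $H$ be a loopless multigraph with vertices $1,\dots,g$ and edges $1,\dots,m$. We may assume that it has no isolated vertices, so $g\le2m$. Let $D$ be the least even integer with $D^{\alpha/2}\ge m^4$, and put

$$L=D^2,\qquad N=\lceil D^{1+\alpha/2}\rceil.$$

Each site receives a label $c_i$ and an angle $\varphi_i$. Its lift is $w_i=c_i(\cos\varphi_i,\sin\varphi_i)$. See Algorithm 2 for details.

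> **Algorithm 2** Weighted instance for MinUnCut
>
> 1. For each vertex $u$, create a *row* of sites at $(j,uL)$, for $j=0,\dots,(m+1)L$. Give them mass $m$, angle $0$, and labels $1,2,3,1,2,3,\dots$
> 2. For each edge $e$, with endpoints $u<v$:
>    - Create a *column* of sites at $(eL,uL+h)$, for $h=\frac D2,\frac{3D}2,\dots,(v-u)L-\frac D2$.
>    - Give them mass $N$, angle $\pi h/((v-u)L)$, and labels $4,5,6,4,5,6,\dots$
>    - In rows $u$ and $v$, raise to $N$ the masses of the sites with first coordinate $eL$ or $eL+1$. These four sites are the *ports* of $e$.
> 3. Anchor the instance with $K=mD^3$ and $\Lambda=Kn_0$.

We have $n_0=O(m^3LD^{\alpha/2})$, and all parameters are polynomial in $m$.

Each row is a chain. The *edge chain* of $e$ consists of its two ports in row $u$, its column, and its two ports in row $v$. Within this chain, we negate the labels of the last two ports and regard their angle as $\pi$. This does not change their lifts.

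Every link of an edge chain has $b_{ij}\le2D$, and its two angles differ by $O(D/L)$. With the labels of the chain, we therefore have

$$\big|\ell_{ij}-|c_i-c_j|\big|=O(1/D)<1/4.\tag{3}$$

**Lemma 18.** *As $m\to\infty$, we have $\mathrm{OPT}_w\le O(\mathrm{unc}(H))+o(1)$.*

*Proof.* Let $s$ be an optimal sign vector for $H$. Set $\sigma_i=s_u$ on row $u$. On the column of an edge with endpoints $u<v$, set $\sigma_i=s_u$ on the lower half and $\sigma_i=-s_v$ on the upper half. With the labels and angles of Algorithm 2, let $z_i=\sigma_ic_i$. Then

$$(z_i-z_j)^2-\ell_{ij}^2=2c_ic_j\big(\cos(\varphi_i-\varphi_j)-\sigma_i\sigma_j\big).$$

This expression is always bounded. We claim that its absolute value is $O(\min\{1,b_{ij}^2/L^2\})$, except for two kinds of pairs:

(a) sites in opposite halves of the column of an uncut edge;

(b) a site in the column of an edge $uv$ and a site in a row other than $u$ and $v$, with $b_{ij}<L/2$.

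The claim is immediate when $b_{ij}\ge L/2$, which covers distinct rows and distinct columns. Within a row, the expression vanishes. Within a column, apart from (a), the signs agree and the angles differ by at most $\pi b_{ij}/L$. The same is true for a column site and a site of its lower row with $b_{ij}<L/2$. For such a pair with the upper row, the signs are opposite and the difference of the angles is within $\pi b_{ij}/L$ of $\pi$. This proves the claim.

Since $\min\{1,b^4/L^4\}\,b^{-2-\alpha}\le L^{-2-\alpha}$ for all $b>0$, the pairs covered by the claim have total energy

$$O(n_0^2L^{-2-\alpha})=O(m^6D^{-\alpha})=o(1).$$

A column contains at most $j$ pairs of kind (a) at base distance $jD$. Each uncut edge thus contributes

$$O\Big(\sum_{j\ge1}\frac{jN^2}{(jD)^{2+\alpha}}\Big)=O(1).$$

In a pair of kind (b), the row site has mass $m$, because the ports of other edges are at distance at least $L-1$ from the column. For a column site at distance $h$ from a row, the sum of $b_{ij}^{-2-\alpha}$ along the row is $O(h^{-1-\alpha})$. The values of $h$ are odd multiples of $D/2$, and each occurs at most twice per column. Summing over all columns and rows gives

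$$O(mg\cdot mN\cdot D^{-1-\alpha})=O(m^3D^{-\alpha/2})=o(1).$$

Finally, $Kn_0/\Lambda^2=o(1)$, and we apply Lemma 13. ∎

**Lemma 19.** *We have $\mathrm{OPT}_w=\Omega(\mathrm{unc}(H))$.*

*Proof.* Since $\mathrm{unc}(H)\le m$, it is enough to consider a layout of stress at most $\tau=m$. Take the heights from Lemma 13. Every link satisfies $b_{ij}\sqrt{\tau/K}\le2D^{-1/2}=o(1)$.

By (1) and (3), a link of defect at least $1/2$ has $|r_{ij}|=\Omega(1/b_{ij})$. It contributes $\Omega(\mu_i\mu_jb_{ij}^{-2-\alpha})$ to the stress. This is $\Omega(m^2)$ for a link of a row and $\Omega(1)$ for a link of an edge chain.

If some row is not intact, we are done. Otherwise, let $s_u$ be the orientation of row $u$. Suppose that the chain of an edge $uv$ is intact, with orientation $\sigma$. Its first two sites are consecutive in row $u$, so $\sigma=s_u$. Its last two sites are consecutive in row $v$ and have negated labels, so $\sigma=-s_v$. Thus $s$ cuts the edge.

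At least $\mathrm{unc}(H)$ edge chains are therefore not intact. Distinct edge chains share no sites, so their contributions add up. ∎

*Proof of Theorem 2.* Bipartite graphs can be recognized directly, so assume $\mathrm{unc}(H)\ge1$. Apply Lemma 10 to the output of Algorithm 2. By Lemmas 18 and 19, the resulting instance has $\mathrm{OPT}=\Theta(\mathrm{unc}(H))$. The stress of a $\rho$-approximate layout thus determines $\mathrm{unc}(H)$ within a factor of $O(\rho)$. The last statement follows from Proposition 8. ∎

## 5 Additive lower bound for general dissimilarities

In this section, $\alpha=2$ and $k\ge2$. Without the triangle inequality, a very large dissimilarity makes the cost of a pair almost constant. A very small one acts as a stiff spring. We use anchors to give each vertex of a graph two preferred positions, and springs to count the uncut edges.

**Construction.** Take a cubic graph and replace every edge by a path of three edges. This preserves $\mathrm{unc}$ and multiplies the number of vertices by four. Let $H$ be the resulting graph, with $m$ vertices and edge set $F$. It has a proper 3-coloring $\chi$: the original vertices get color 1, and the two new vertices on each path get colors 2 and 3.

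Let $q_1,q_2,q_3\in\mathbb R^2\subseteq\mathbb R^k$ be unit vectors at mutual angles of $120^\circ$. Let $\mathcal A_j$ consist of an orthonormal basis of $q_j^\perp$ and its negatives, and put $\mathcal A=\mathcal A_1\cup\mathcal A_2\cup\mathcal A_3$. The $n=\Theta(m)$ objects are the vertices of $H$ and $m$ copies of each $a\in\mathcal A$.

For a small constant $\omega>0$, let $\delta=(\omega m)^{-1/2}$. We assign the following dissimilarities:

- $|a-\tilde a|$ between copies of distinct $a,\tilde a\in\mathcal A$;
- $\sqrt2$ between a vertex $v$ and each copy of each $a\in\mathcal A_{\chi(v)}$;
- $\delta$ between adjacent vertices;
- $n^5$ for all other pairs.

We call the pairs of the last kind *idle* and the others *active*. Let $I$ be the number of idle pairs. Hidden constants below do not depend on $\omega$, and $m$ is large in terms of $\omega$.

**Lemma 20.** *For sufficiently small $\omega$,*

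$$\mathrm{OPT}=I+\omega m\big(|F|+2\,\mathrm{unc}(H)\pm O(\sqrt\omega\,m)\big).$$

*Proof.* For any signs $s$ and any edge $uv$, we have

$$|s_uq_{\chi(u)}-s_vq_{\chi(v)}|^2=2+s_us_v.\tag{4}$$

This equals 1 on a cut edge and 3 on an uncut edge.

For the upper bound, place the copies of $a$ at $a$, and place $v$ at $s_vq_{\chi(v)}$ for optimal signs $s$. Active pairs involving a copy have zero stress, and each idle pair costs at most 1. An edge costs $\omega m(|x_u-x_v|-\delta)^2\le\omega m|x_u-x_v|^2$. The upper bound follows from (4).

For the lower bound, let $x$ be an optimal layout. Its stress is at most $n^2$, so every active pair is at distance at most $2(n+1)$. The active pairs form a connected graph, so all distances are at most $4n^2$. Hence the idle pairs cost at least $I-1$ in total. By the upper bound, the active pairs cost $O(\omega m^2)$.

For each $a\in\mathcal A$, let $a'$ be the position of an independent uniformly random copy. The cost of the active pairs is the expectation of

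$$m^2\sum_{\{a,\tilde a\}}\Big(1-\frac{|a'-\tilde a'|}{|a-\tilde a|}\Big)^2+\frac m2\sum_v\sum_{a\in\mathcal A_{\chi(v)}}\big(|x_v-a'|-\sqrt2\big)^2+\omega m\sum_{uv\in F}\big(|x_u-x_v|-\delta\big)^2.$$

Fix copies for which this expression is $O(\omega m^2)$. The first term shows that the distances between the points $a'$ are correct up to $O(\sqrt\omega)$. Apply Lemma 11 with $q=k$ to an affine basis contained in $\mathcal A$. After an isometry, $|a'-a|=O(\sqrt\omega)$ for all $a\in\mathcal A$. The second term then gives

$$\sum_v\psi_{\chi(v)}(x_v)=O(\omega m),\qquad\text{where}\quad\psi_j(x)=\sum_{a\in\mathcal A_j}\big(|x-a|-\sqrt2\big)^2.$$

The function $\psi_j$ vanishes exactly at $\pm q_j$. At each of these two points, the gradients of the functions $|x-a|$, $a\in\mathcal A_j$, span $\mathbb R^k$. Moreover, $\psi_j$ grows quadratically at infinity. By compactness, $\psi_j(x)=\Omega(\min_\pm|x\pm q_j|^2)$ on all of $\mathbb R^k$. There are therefore signs $s$ with

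$$\sum_v|x_v-s_vq_{\chi(v)}|^2=O(\omega m).$$

All degrees in $H$ are at most 3. By (4) and the triangle inequality in $\ell_2(F)$,

$$\Big(\sum_{uv\in F}(|x_u-x_v|-\delta)^2\Big)^{1/2}\ge\sqrt{|F|+2\,\mathrm{unc}(H)}-O(\sqrt{\omega m})-\delta\sqrt{|F|}.$$

For large $m$, the last term is also $O(\sqrt{\omega m})$. Squaring, multiplying by $\omega m$, and adding the cost of the idle pairs proves the lower bound. ∎

*Proof of Theorem 3.* The aspect ratio of the instance is $O(n^{5.5})$. We can make the dissimilarities rational by rounding them to relative precision $n^{-3}$. This changes the stress of any layout of stress $O(n^2)$, and hence the optimum, by $o(1)$.

By Lemma 20, an estimate of $\mathrm{OPT}$ within $\epsilon n^2$ determines $\mathrm{unc}(H)$ within $O(\sqrt\omega+\epsilon/\omega)\,m$. Choose first $\omega$ and then $\epsilon$ so that this is smaller than $\gamma m/4$. The theorem follows from Proposition 9. ∎
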